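\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Tree}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title[Mixing couplings of phase-oscillators]
{Which diffusive couplings of phase-oscillators can be mixed without losing synchronization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each of several diffusive coupling functions makes synchronization linearly stable in every connected network of identical phase-oscillators with non-negative weights. We show that the same holds for all their mixtures if and only if a certain curve is monotone once its retraced parts are erased. Otherwise some undirected network of three oscillators is unstable. We also give an explicit coupling strength, independent of the network, below which every such mixture is stable.
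\end{abstract}

\maketitle

\section{Introduction}

Consider $n\geq2$ identical phase-oscillators which interact through $m$ types of coupling:
\begin{equation}\label{sys}
\theta_i'=S\Big(\theta_i,\sum_{k=1}^m\sum_{j=1}^n c^k_{ij}f_k(\theta_i,\theta_j)\Big),\qquad 1\leq i\leq n.
\end{equation}
The functions $S(\phi,y)$ and $f_k(\alpha,\beta)$ are smooth and $2\pi$-periodic in $\phi,\alpha,\beta$. The connection matrices $C_k=(c^k_{ij})$ are {\it non-negative} throughout. We call the network {\bf connected} if $\sum_kC_k$ is irreducible, and {\bf undirected} if every $C_k$ is symmetric. We call the couplings {\bf diffusive} if $f_k(\theta,\theta)=0$ for all $k$ and $\theta$, as in phase models of gap junctions.

The case $m=1$ was studied by Katriel \cite{katriel}. Extending a result of Goel and Ermentrout \cite{goel}, he showed that the synchronized oscillation of a connected network is stable when a certain integral $\chi$ is positive, and unstable when it is negative. For diffusive coupling $\chi$ does not involve the network at all. Thus a coupling function with $\chi>0$ works on every connected network and at every strength, even if it is repulsive during part of the cycle. The analysis in \cite{katriel} is expressly limited to networks whose links all use the same coupling function.

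Suppose now that $f_1,\dots,f_m$ are diffusive and that each has a positive integral $\chi_k$. We say that they are {\bf compatible} if the synchronized oscillation of (\ref{sys}) is linearly stable for every connected network, of any size and with any strengths. {\it Which families are compatible?}

The difficulty is that the matrices $C_k$ need not commute, so the linearized system does not split into scalar equations. We shall see that the number $\chi$ has to be replaced by a curve in $\Real^m$. The results are as follows.

\noindent (i) A family is compatible if and only if this curve is non-decreasing in each coordinate after its tree-like excursions are erased. If the family fails on some network, then it fails on an undirected network of {\it three} oscillators (theorem \ref{main}).

\noindent (ii) If the integrands of the $\chi_k$ are trigonometric polynomials, the family is compatible if and only if they are all non-negative or all proportional (theorem \ref{trig}).

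\noindent (iii) For each $m\geq2$ there is an incompatible family of $m$ couplings, any $m-1$ of which are compatible (theorem \ref{brunn}).

\noindent (iv) Below an explicit coupling strength, independent of $n$, $m$ and the pattern of connections, positivity of the $\chi_k$ is enough for stability of a connected network. The threshold is optimal up to an absolute constant (theorem \ref{weak}).

The sufficient condition in (i), and the result (iv), also apply to non-diffusive couplings when each $C_k$ has constant row sums. The necessary condition in (i) uses diffusivity, which lets us increase the strengths without changing the synchronized oscillation. All our stability statements are local.

\section{The synchronized oscillation and the coupling curve}

We assume that every row of $C_k$ has the same sum $c_k$, and that
\begin{equation}\label{pos}
\Omega(\theta)=S(\theta,Y(\theta))>0\quad\forall\theta,\qquad\text{where } Y(\theta)=\sum_kc_kf_k(\theta,\theta).
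\end{equation}
Then $\theta_1=\dots=\theta_n=\overline\theta$, with $\overline\theta'=\Omega(\overline\theta)$, is the {\bf synchronized oscillation}. For diffusive couplings the condition on the row sums is no restriction, since the diagonal entries of $C_k$ do not affect (\ref{sys}) and can be adjusted. In that case $Y=0$.

We linearize as in \cite{katriel}. Put $L_k=c_kI-C_k$ and
\begin{equation}\label{defb}
b_k(\theta)=\frac{1}{\Omega(\theta)}\frac{\partial S}{\partial y}(\theta,Y(\theta))\frac{\partial f_k}{\partial\beta}(\theta,\theta),\qquad
\chi_k=\int_0^{2\pi}b_k(\theta)\,d\theta .
\end{equation}
The variational equation is $\xi'=[\Omega'(\overline\theta)I-\Omega(\overline\theta)\sum_kb_k(\overline\theta)L_k]\xi$. The substitution $\xi=\Omega(\overline\theta)u(\overline\theta)$ turns it into
\begin{equation}\label{lin}
\frac{du}{d\theta}=-\sum_{k=1}^m b_k(\theta)L_ku.
\end{equation}
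The characteristic multipliers are therefore the eigenvalues of the propagator $M$ of (\ref{lin}) over $[0,2\pi]$. We have $M\one=\one$, where $\one=(1,\dots,1)$.

We say that the oscillation is {\bf stable} if the multiplier $1$ is algebraically simple and all the others lie in the open unit disc. This implies asymptotic orbital stability with asymptotic phase. We say that it is {\bf unstable} if the spectral radius $\rho(M)$ exceeds $1$. This implies that it is not Liapunov stable (see \cite{robinson}).

{\it From now on we assume that $\chi_k>0$ for all $k$.} If the $L_k$ commute, or if the $b_k$ are proportional, then $M=\exp(-\sum_k\chi_kL_k)$. For a connected network this is a positive stochastic matrix, so the oscillation is stable. Connected networks of two oscillators are also stable, since their second multiplier is
$$\det M=\exp\Big(-\sum_k\chi_k(c^k_{12}+c^k_{21})\Big).$$

To treat the general case we write $b=(b_1,\dots,b_m)$ and $\chi=(\chi_1,\dots,\chi_m)$, and introduce the {\bf coupling curve}
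$$X(\theta)=\int_0^\theta b(r)\,dr\in\Real^m,\qquad X(\theta+2\pi)=X(\theta)+\chi .$$
For diffusive couplings it does not depend on the network. Every smooth periodic $b$ arises from diffusive couplings: take $S=1+y$ and $f_k=b_k(\alpha)\sin(\beta-\alpha)$.

\section{Stability of the synchronized oscillation}

If $X$ goes out and returns along the same route, the return trip undoes the effect of the outward trip on (\ref{lin}), whatever the network. We begin by removing such excursions.

A {\bf real tree} is a metric space in which any two points are joined by a unique arc, and this arc is a geodesic. We use two standard facts (see \cite{chiswell}, Ch.~2).

\noindent (T1) A locally injective continuous path in a real tree is injective and runs along a geodesic.

\noindent (T2) A connected metric space is a real tree if any four points satisfy
\begin{equation}\label{four}
d(x,y)+d(z,w)\leq\max\{d(x,z)+d(y,w),\;d(x,w)+d(y,z)\}.
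\end{equation}

A path on $[s,t]$ is {\bf tree-like} if it has the form $\psi\circ\varphi$, where $\varphi$ is a continuous map from $[s,t]$ into a real tree, $\varphi(s)=\varphi(t)$, and $\psi$ is a map defined on the tree. The theorem of Hambly and Lyons \cite{hl}, in the form given in \cite[Theorem 1.1]{bgly}, states that a continuous path $X$ of bounded variation is tree-like on $[s,t]$ if and only if all its iterated integrals
$$\int_{s<r_1<\dots<r_l<t}dX_{k_1}(r_1)\cdots dX_{k_l}(r_l),\qquad l\geq1,$$
vanish.

For $s\leq t$ we write $s\sim t$ if the coupling curve is tree-like on $[s,t]$. By the theorem just quoted, the set of such pairs is closed. The Peano--Baker series shows that if $s\sim t$, then every system
\begin{equation}\label{genlin}
\frac{dv}{d\theta}=\sum_kb_k(\theta)A_kv
\end{equation}
with constant matrices $A_k$ has propagator $I$ from $s$ to $t$.

A {\bf skeleton} is a non-empty, closed, $2\pi$-periodic set $E\subset\Real$ such that $s\sim t$ for each component $(s,t)$ of $\Real\setminus E$. We call these components {\it gaps}. For example, $\Real$ is a skeleton. We need three properties of skeletons.

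\medskip
\noindent (S1) {\it Every skeleton contains a minimal one.}

The intersection $E$ of a chain of skeletons is closed and periodic, and it is non-empty by compactness. Let $(s,t)$ be a gap of $E$. For small $\eta>0$ the interval $[s+\eta,t-\eta]$ lies in a gap $(s',t')$ of some member of the chain, and $(s',t')\subset(s,t)$. Letting $\eta\to0$ gives $s\sim t$. Hence $E$ is a skeleton, and Zorn's lemma applies.

\medskip
\noindent (S2) {\it If $E$ is minimal, $s,t\in E$, $0<t-s<2\pi$ and $s\sim t$, then $E\cap(s,t)=\emptyset$.}

Indeed, deleting $(s,t)+2\pi\mathbb Z$ from $E$ leaves a closed periodic set containing $s$ and $t$. Each of its gaps is a translate of $(s,t)$ or a gap of $E$, so it is a skeleton.

\medskip
\noindent (S3) {\it If $s\leq t$ belong to a skeleton $E$, then the propagator of (\ref{genlin}) from $s$ to $t$, and the integral $\int_s^tb$, are unchanged when $b$ is replaced by $1_Eb$.}

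Setting $b$ equal to zero on finitely many gaps changes neither quantity. Both depend continuously on $b\in L^1[s,t]$, so we may pass to the limit.

\medskip
We now fix a minimal skeleton $E$, put $E_0=E\cap[0,2\pi]$, and define
\begin{equation}\label{chiminus}
\chi_k^-=\int_{E_0}b_k^-(\theta)\,d\theta,\qquad b_k^-=\max(-b_k,0).
\end{equation}
By (S3), $\chi_k=\int_{E_0}b_k$. Thus $\chi_k$ is the net advance of $X_k$ in one cycle, while $\chi_k^-$ is the backward motion that survives the erasure. It will follow from theorem \ref{main} that $\chi^-_k$ does not depend on the choice of $E$.

Choose $\theta_0\in E$. By (S3), $M$ is similar to the propagator $\widetilde M$ over $[\theta_0,\theta_0+2\pi]$ of the system with matrix $Q(\theta)=-1_E(\theta)\sum_kb_k(\theta)L_k$. Let
$$\kappa_k=\max_i\sum_{j\neq i}c^k_{ij}.$$
The rows of $Q$ sum to zero. Its logarithmic norm with respect to the maximum norm is therefore
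$$\max_i\sum_{j\neq i}(|Q_{ij}|-Q_{ij})\leq 2\cdot1_E\sum_k\kappa_kb_k^-,$$
and integration gives $\log\|\widetilde M\|_\infty\leq2\sum_k\kappa_k\chi_k^-$.

Suppose that all $\chi_k^-$ vanish. Then, for large $K$, the matrix $Q+KI$ is non-negative almost everywhere. The Peano--Baker series gives the entrywise bound
$$\widetilde M\geq e^{-2\pi K}\Big(I+\int_{\theta_0}^{\theta_0+2\pi}(Q+KI)\,d\theta\Big).$$
The matrix in parentheses has a positive diagonal, and its off-diagonal entries are $\sum_k\chi_kc^k_{ij}$. For a connected network, $\widetilde M$ is thus a primitive stochastic matrix. The Perron--Frobenius theorem completes the proof of the following result.

\begin{theorem}\label{suff}
Assume that the $C_k$ have constant row sums, that (\ref{pos}) holds, and that all $\chi_k>0$. Then
\begin{equation}\label{bound}
\log\rho(M)\leq\sum_{k=1}^m2\chi_k^-\kappa_k .
\end{equation}
If all $\chi_k^-=0$ and the network is connected, the synchronized oscillation is stable.
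\end{theorem}

\section{Three-oscillator networks}

In this section the couplings are diffusive. We prove the converse of theorem \ref{suff} by computing the growth of the multipliers of a strongly coupled triangle.

Let $n=3$ and let the $C_k$ be symmetric. In an orthonormal basis of the invariant plane $\one^\perp$ we can write
\begin{equation}\label{param}
-L_k|_{\one^\perp}=-\tau_kI+\begin{pmatrix}p_k&q_k\\q_k&-p_k\end{pmatrix}.
\end{equation}
The linear map $(c^k_{12},c^k_{13},c^k_{23})\mapsto(\tau_k,p_k,q_k)$ is injective, so it is an isomorphism. Regard $\tau,p,q$ as vectors in $\Real^m$, and define the plane curve
$$Z=(Z_1,Z_2)=(p\cdot X,\;q\cdot X).$$
Let $\Phi_\lambda(t,s)$ be the propagator from $s$ to $t$ of
$$\frac{dv}{d\theta}=\lambda B(\theta)v,\qquad B=\begin{pmatrix}Z_1'&Z_2'\\Z_2'&-Z_1'\end{pmatrix}.$$
For the network with connection matrices $\lambda C_k$, the propagator $M_\lambda$ of (\ref{lin}) satisfies
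\begin{equation}\label{restr}
M_\lambda|_{\one^\perp}=e^{-\lambda\,\tau\cdot\chi}\,\Phi_\lambda(2\pi,0).
\end{equation}
The eigenvalues $\pm|Z'|$ of $B$ may meet on a complicated set, so the usual adiabatic approximation is not available. We use complex analysis in $\lambda$ instead.

\subsection{A tree associated with strong coupling}

We write $\Lim$ for a limit as $\lambda\to+\infty$ outside a set of density zero. The following facts are classical (see \cite{boas}, Chs.~6, 7 and 11, and \cite{levin}, Lecture 16). Let $F\not\equiv0$ be entire of exponential type, with $|F|\leq1$ on the imaginary axis, and put
$$h_\pm=\limsup_{\lambda\to+\infty}\lambda^{-1}\log|F(\pm\lambda)|.$$

\noindent (F1) The number $h_+$ is finite, and $\Lim\lambda^{-1}\log|F(\lambda)|=h_+$ (Cartwright, Ahlfors--Heins).

\noindent (F2) If $h_+,h_-\leq h$, where $h\geq0$, then $F$ has exponential type at most $h$, and $|F'(0)|\leq h$ (Phragm\'en--Lindel\"of and Bernstein's inequality).

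\medskip
The matrix $\Phi_\lambda(t,s)$ is entire in $\lambda$ and has determinant $1$. Since $B$ is real and symmetric, the Euclidean operator norm satisfies
\begin{equation}\label{apriori}
1\leq\|\Phi_\lambda(t,s)\|\leq\exp\Big(|\re\lambda|\,\Big|\int_s^t|Z'|\Big|\Big).
\end{equation}
Applying (F1) to the non-zero entries, we see that
$$d(s,t)=\Lim\lambda^{-1}\log\|\Phi_\lambda(t,s)\|$$
exists and equals the corresponding upper limit.

For real $\lambda$, let the matrices $\Phi_\lambda$ act on the hyperbolic upper half-plane by M\"obius transformations. Then $2\log\|\Phi_\lambda(t,s)\|$ is the distance between $\Phi_\lambda(0,s)\iu$ and $\Phi_\lambda(0,t)\iu$. The hyperbolic plane satisfies (\ref{four}) up to an absolute additive constant, and a finite union of sets of density zero has density zero. Dividing by $2\lambda$ and passing to the limit, we conclude that $d$ is a pseudometric on $\Real$ which satisfies (\ref{four}) exactly.

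Let $\Tree$ be the metric space obtained by identifying points at distance zero, and let $\varphi:\Real\to\Tree$ be the quotient map. By (\ref{apriori}), $\varphi$ is continuous. Hence $\Tree$ is connected, and by (T2) it is a real tree.

We claim that
\begin{equation}\label{bern}
|Z(t)-Z(s)|\leq d(s,t).
\end{equation}
The derivative of $\Phi_\lambda(t,s)$ at $\lambda=0$ is $\int_s^tB$. This matrix has a real unit eigenvector $e$ with eigenvalue $|Z(t)-Z(s)|$. Conjugation by a rotation through $\pi/2$ changes $B$ into $-B$, so $\|\Phi_{-\lambda}\|=\|\Phi_\lambda\|$. We may therefore apply (F2) to $F(\lambda)=e^T\Phi_\lambda(t,s)e$ with $h=d(s,t)$, which gives (\ref{bern}). In particular $Z$ factors through $\varphi$.

\subsection{Almost every triangle detects the whole curve}

The curve $Z$ is only a projection of $X$. We show that nevertheless, for almost every $(p,q)$,
\begin{equation}\label{faith}
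s<t,\quad d(s,t)=0\quad\Longrightarrow\quad s\sim t.
\end{equation}
Consider the following conditions on $(r,p,q)$.

\noindent (G1) If $p\cdot b(r)=0$, then $b(r)=0$.

\noindent (G2) For every $r'$, if $Z(r')=Z(r)$, then $X(r')=X(r)$.

Fix $r$. Condition (G1) fails at most on a hyperplane. For (G2), put $w(r')=X(r')-X(r)$. The set
$$\{(r',p,q):\ w(r')\neq0,\ \ p\cdot w(r')=q\cdot w(r')=0\}$$
is a smooth manifold of dimension $2m-1$, so its projection to the $(p,q)$-space $\Real^{2m}$ has measure zero. The set of triples $(r,p,q)$ violating (G1) or (G2) is $\sigma$-compact. By Fubini's theorem, almost every $(p,q)$ satisfies both conditions for almost every $r$. We fix such a pair, and we also require $p\cdot\chi\neq0$.

Suppose that $s<t$ and $d(s,t)=0$. Then $Z$ is tree-like on $[s,t]$, so its iterated integrals vanish. It follows that
\begin{equation}\label{forms}
\int_s^tP(Z(r))\,Z_1'(r)\,dr=0
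\end{equation}
for every polynomial $P$, since this integral is a linear combination of iterated integrals of $Z$. The image under $Z$ of the signed measure $Z_1'\,dr$ on $[s,t]$ has compact support, so it is zero. Hence (\ref{forms}) holds for every bounded Borel function $P$ on $Z([s,t])$.

The functions
$$G_k(z)=\max\{X_k(r):\ r\in[s,t],\ Z(r)=z\}$$
are bounded and upper semicontinuous on $Z([s,t])$. By (G2), $X_k=G_k(Z)$ almost everywhere on $[s,t]$. Thus (\ref{forms}) gives $\int_s^tX\,g'(Z_1)Z_1'\,dr=0$ for every $g\in C^1(\Real)$. Put $z_0=Z_1(s)=Z_1(t)$. Integration by parts yields
$$g(z_0)\,(X(t)-X(s))=\int_s^tg(Z_1(r))\,b(r)\,dr.$$
Taking $g(z)=e^{-N(z-z_0)^2}$ and letting $N\to\infty$, we get
$$X(t)-X(s)=\int_{\{r\in[s,t]:\,Z_1(r)=z_0\}}b(r)\,dr.$$
The derivative $Z_1'=p\cdot b$ vanishes at every non-isolated point of this level set. By (G1), $b$ vanishes almost everywhere on the level set, so $X(t)=X(s)$.

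Since this holds for every pair with $d(s,t)=0$, the whole curve $X$ factors through $\varphi$. This proves (\ref{faith}).

\subsection{Growth of the multipliers}

We next show that
\begin{equation}\label{length}
d(s,t)=\int_{E\cap[s,t]}|Z'|\qquad\text{for all } s\leq t\text{ in }E.
\end{equation}
The inequality $\leq$ follows from (S3) and the estimate (\ref{apriori}) for the system with matrix $1_EB$.

For the opposite inequality, let $\sigma(\theta)=\int_{\theta_0}^\theta1_E|b|$ and $\sigma_0=\int_{E_0}|b|\geq|\chi|>0$. The function $\sigma$ is continuous, non-decreasing and constant on each gap, so it maps $E$ onto $\Real$. By the inequality just proved, there is a Lipschitz path $\gamma:\Real\to\Tree$ with $\gamma(\sigma(s))=\varphi(s)$ for $s\in E$.

Let $s,t\in E$ satisfy $0<\sigma(t)-\sigma(s)<\sigma_0$. Then $0<t-s<2\pi$ and $E$ meets $(s,t)$. By (S2) we have $s\not\sim t$, and by (\ref{faith}) we have $d(s,t)>0$. Thus $\gamma$ is locally injective, and by (T1) it runs along a geodesic. For any points $s=t_0\leq\dots\leq t_l=t$ of $E$, this and (\ref{bern}) give
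$$d(s,t)=\sum_jd(t_{j-1},t_j)\geq\sum_j|Z(t_j)-Z(t_{j-1})|.$$
By (S3), the Lipschitz curve $\theta\mapsto Z(s)+\int_s^\theta1_EZ'$ agrees with $Z$ on $E$, and it is constant on the gaps. The supremum of the sums on the right is therefore its length, $\int_{E\cap[s,t]}|Z'|$. This proves (\ref{length}).

Now put $\ell=\int_{E_0}|Z'|\geq|p\cdot\chi|>0$ and $N_\lambda=\Phi_\lambda(\theta_0+2\pi,\theta_0)$. Applying (\ref{length}) over one period and over two periods, we obtain
$$\Lim\lambda^{-1}\log\|N_\lambda\|=\ell,\qquad\Lim\lambda^{-1}\log\|N_\lambda^2\|=2\ell.$$
The identity $N_\lambda^2=(\tr N_\lambda)N_\lambda-I$ gives
$$\frac{\|N_\lambda^2\|-1}{2\|N_\lambda\|}\leq\frac{|\tr N_\lambda|}{2}\leq\rho(N_\lambda)\leq\|N_\lambda\|.$$
Hence $\Lim\lambda^{-1}\log\rho(N_\lambda)=\ell$.

The matrix $N_\lambda$ is similar to $\Phi_\lambda(2\pi,0)$, and $\tau\cdot\chi=\int_{E_0}\tau\cdot b$. By (\ref{param}), $|Z'|-\tau\cdot b$ is the largest eigenvalue of $-\sum_kb_kL_k$ on $\one^\perp$. In view of (\ref{restr}), we have proved:

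\begin{theorem}\label{growth}
Let the couplings be diffusive, with (\ref{pos}) and all $\chi_k>0$. For almost every choice of the weights of an undirected three-oscillator network,
\begin{equation}\label{exponent}
\Lim\frac1\lambda\log\rho\big(M_\lambda|_{\one^\perp}\big)=\int_{E_0}\Lambda(\theta)\,d\theta,
\end{equation}
where $\Lambda(\theta)$ is the largest eigenvalue of $-\sum_kb_k(\theta)L_k$ on $\one^\perp$.
\end{theorem}

\subsection{The compatibility criterion}

The right-hand side of (\ref{exponent}) is continuous in the weights. Fix $k$, and consider the network with $c^k_{12}=c^k_{21}=1$ and no other links. There $L_k$ has eigenvalues $0$ and $2$ on $\one^\perp$, so $\Lambda=2b_k^-$ and the right-hand side equals $2\chi_k^-$.

Arbitrarily close to this network there are networks with all weights positive for which (\ref{exponent}) holds. If $\chi_k^->0$, suitable large multiples of them are unstable. The same networks show that any bound $\log\rho(M)\leq\sum_la_l\kappa_l$, with constants $a_l$ independent of the network, must have $a_k\geq2\chi_k^-$. Together with theorem \ref{suff}, this gives our main result.

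\begin{theorem}\label{main}
Let the couplings be diffusive, with (\ref{pos}) and all $\chi_k>0$. The following are equivalent.

\noindent (i) The couplings are compatible.

\noindent (ii) No undirected network of three oscillators with positive weights has an unstable synchronized oscillation.

\noindent (iii) $\chi_1^-=\dots=\chi_m^-=0$.

\noindent Moreover, $2\chi_k^-$ is the least possible coefficient of $\kappa_k$ in a bound of the form (\ref{bound}), even if only the networks in (ii) are considered.
\end{theorem}

We add some remarks on this theorem and on earlier work.

\noindent (a) The instability does not require a link to carry several types at once. Given an unstable triangle, take $3m$ oscillators $(i,a)$, with $1\leq i\leq3$ and $a\in\mathbb Z/m\mathbb Z$. For $i<j$, join $(i,a)$ to $(j,a+k)$ by an undirected link of type $k$ and weight $c^k_{ij}$. This network is connected and each link has one type. On vectors independent of $a$, equation (\ref{lin}) reduces to that of the triangle, so the network is unstable.

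\noindent (b) Networks with several coupling types have been studied as hypernetworks or multilayer networks. For a given network, the variational equation can be reduced by commutativity or by simultaneous block-diagonalization \cite{sorrentino,irving}; see \cite{delgenio} for the general case and \cite{review} for a recent survey. Belykh, Carter and Jeter \cite{belykh} showed that a coupling which favours synchronization in one layer can destabilize it in a multilayer network. Theorem \ref{main} says exactly when mixing can cause instability for diffusively coupled phase-oscillators. We know of no earlier characterization of this kind, or reduction to three oscillators.

\noindent (c) The idea of measuring the length of a path by the growth of a linear system with a large parameter comes from Hambly and Lyons \cite{hl}. Boedihardjo and Geng \cite{bg} used the same $2\times2$ system as we do, for plane paths satisfying a condition on their cusps. Proofs of the length formula for general reduced paths have recently been given in \cite{medwed,vm}, and we claim no novelty for recovering length as such. Here we needed the spectral radius, and matrices of size two for every $m$. Obtaining a tree by rescaling hyperbolic space is the method of Bestvina \cite{bestvina} and Paulin \cite{paulin}. Factorization through a tree also appears in Brudnyi's work on the centre problem \cite{brudnyi}.

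\section{Coupling functions and compatibility}

We now apply theorem \ref{main} to several classes of couplings. Throughout this section they are diffusive, (\ref{pos}) holds, and all $\chi_k>0$.

\subsection{Curves with nothing to erase}

If $s<t$ and $s\sim t$, then $X$ factors on $[s,t]$ through a closed path in a real tree. By (T1) this path is not locally injective, and so neither is $X$. Consequently, if $X$ is locally injective, the only skeleton is $\Real$, and theorem \ref{main} gives:

\begin{theorem}\label{immersed}
Suppose that $X$ is locally injective, as it is when $b_1,\dots,b_m$ have no common zero. Then the couplings are compatible if and only if $b_k(\theta)\geq0$ for all $k$ and $\theta$.
\end{theorem}

Without the hypothesis, compatible couplings need be neither non-negative nor proportional. Let $W(\theta)=\theta+2\sin\theta$ and $b_k=g_k(W)W'$, where the $g_k$ are arbitrary positive smooth $2\pi$-periodic functions. Every $b_k$ changes sign. However, the solutions of (\ref{lin}) are $u=v(W(\theta))$, where $dv/dW=-\sum_kg_k(W)L_kv$. The matrix $M$ is thus the same as for the positive functions $g_k$, and the couplings are compatible.

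\subsection{Trigonometric polynomials}

Common zeros occur naturally, for instance when all the couplings contain the same phase response curve as a factor. We show that for trigonometric polynomials they produce no cancellation unless all the $b_k$ are proportional.

Suppose that the $b_k$ are trigonometric polynomials and that $b_1,b_2$ are not proportional. Assume that $X$ is not injective near some point $r$. Then $X(s_j)=X(t_j)$ for sequences $s_j\neq t_j$ which both tend to $r$.

Near $r$ we can write $X_1-X_1(r)=\pm\zeta^a$, where $\zeta$ is a real-analytic coordinate vanishing at $r$. The exponent $a$ must be even, and $\zeta(t_j)=-\zeta(s_j)\neq0$ for large $j$. The analytic map $\iota=\zeta^{-1}\circ(-\zeta)$ has $\iota'(r)=-1$, and the identity theorem gives $X\circ\iota=X$ near $r$.

There are Laurent polynomials $P$ and $R$, with $R$ non-constant, such that
$$X_1(\theta)=\frac{\chi_1}{2\pi}\theta+P(e^{\iu\theta}),\qquad\chi_2X_1(\theta)-\chi_1X_2(\theta)=R(e^{\iu\theta}).$$
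Put $z=e^{\iu\theta}$, $w=e^{\iu\iota(\theta)}$ and $g=\iota(\theta)-\theta$. Then
$$R(w)=R(z),\qquad g=\frac{2\pi}{\chi_1}\big(P(z)-P(w)\big),\qquad e^{\iu g}=\frac wz .$$
By the first identity, $w$ is an algebraic function of $z$. By the second, $g$ is meromorphic on the compact Riemann surface of $w$. By the third, $g$ has no poles, since a pole would be an essential singularity of $w/z$. So $g$ is constant, which contradicts $g'(r)=-2$.

Hence $X$ is locally injective, and theorem \ref{immersed} applies. We saw in section 2 that couplings with proportional $b_k$ are compatible. This proves:

\begin{theorem}\label{trig}
If the $b_k$ are trigonometric polynomials, the couplings are compatible if and only if the $b_k$ are all non-negative or all proportional.
\end{theorem}

So in this class, once some coupling is repulsive somewhere in the cycle, the single-type assumption of \cite{katriel} is necessary at the linear level for stability on all networks.

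As an example, take $S=\omega+y$ with $\omega>0$, and
$$f_k(\alpha,\beta)=-\sin\alpha\,[\cos(\beta+\delta_k)-\cos(\alpha+\delta_k)],\qquad|\delta_k|<\pi/2 .$$
These are diffusive, phase-shifted versions of the phase-locked loop coupling treated in \cite{katriel}. We have
$$b_k=\omega^{-1}\sin\theta\sin(\theta+\delta_k),\qquad\chi_k=\pi\omega^{-1}\cos\delta_k>0.$$
The function $b_k$ changes sign unless $\delta_k=0$, and different shifts give non-proportional functions. Each shift alone is stable on every connected network, but any two different shifts, however close, make some triangle unstable.

\subsection{Compatibility cannot be tested on subfamilies}

Theorem \ref{main} bounds the number of oscillators needed to detect incompatibility. There is no such bound on the number of types, as we show with the classical commutator construction of Brunnian words.

Let $m\geq2$. In the free group on $g_1,\dots,g_m$, put
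$$w_1=g_1,\qquad w_k=w_{k-1}g_kw_{k-1}^{-1}g_k^{-1},\qquad w=g_1g_2\cdots g_m\,w_m .$$
The word $w_m$ is reduced, begins with $g_1$ and ends with $g_m^{-1}$. Hence $w$ is cyclically reduced. If any one generator is set equal to the identity, $w_m$ becomes trivial.

Divide $[0,2\pi]$ into consecutive intervals, one for each letter of $w$. On the interval of a letter $g_k^{\pm1}$, let $\pm b_k$ be a smooth function with integral $1$, positive in the interior and flat at the ends, and let the other components of $b$ vanish. Then $\chi_k=1$ for all $k$. The curve $X$ is a lattice path with no immediate reversal, so it is locally injective. Since $b_m$ takes negative values, theorem \ref{immersed} shows that the family is incompatible.

Now omit one type. The part of the new coupling curve which corresponds to $w_m$ is the image of a closed path in the Cayley tree of a free group, so it is tree-like. Erasing it leaves a skeleton on which all the remaining $b_k$ are non-negative. By (S1) and theorem \ref{suff}, the remaining types are compatible. We have shown:

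\begin{theorem}\label{brunn}
For every $m\geq2$ there are $m$ smooth diffusive couplings which are incompatible, although any $m-1$ of them are compatible.
\end{theorem}

\section{Weak coupling}

The unstable networks found above are strongly coupled. For a fixed connected network, averaging gives stability at sufficiently weak coupling; see \cite{stilwell,lu} for results of this kind. That argument compares the averaging error with the spectral gap, which can be arbitrarily small. We now obtain a threshold which is the same for all networks. The couplings need not be diffusive.

Choose $\epsilon\in(0,1]$ such that
\begin{equation}\label{eps}
\chi_k\geq\epsilon\int_0^{2\pi}|b_k|,\qquad1\leq k\leq m.
\end{equation}
In this section integrals are over $[0,2\pi]$, and sums over $j$ omit $j=i$. Put
$$b_{ij}=\sum_kc^k_{ij}b_k,\qquad a_{ij}=\int b_{ij},\qquad a_i=\sum_ja_{ij}.$$
Then $\int|b_{ij}|\leq a_{ij}/\epsilon$, and (\ref{lin}) reads $u_i'=\sum_jb_{ij}(u_j-u_i)$. We assume that the network is connected, so that $a_i>0$, and that $a_i<\epsilon^2/33$ for all $i$.

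Suppose that the synchronized oscillation is not stable. Then (\ref{lin}) has a solution of one of the following kinds.

\noindent (A) $u(2\pi)=\mu u(0)$, with $|\mu|\geq1$ and $u(0)\notin\mathbb C\one$.

\noindent (B) $u$ is real and $u(2\pi)=u(0)+\one$.

Write $x_i=u_i(0)$ and $v_i(\theta)=u_i(\theta)-x_i$. Let $\mathcal D$ be the closed unit disc in case (A), and the half-line $(-\infty,1]$ in case (B). Multiply $u$ by a non-zero constant in case (A), or add a multiple of $\one$ in case (B), so that all the points
$$x_i\pm\frac2\epsilon v_i(\theta),\qquad1\leq i\leq n,\quad0\leq\theta\leq2\pi,$$
lie in $\mathcal D$ and one of them equals $1$. With $y_i=1-\re x_i\geq0$ and $r_i=\max_\theta|\re v_i(\theta)|$, this gives
\begin{equation}\label{extremal}
r_i\leq\frac\epsilon2y_i\quad\text{for all }i,\text{ with equality for some }i.
\end{equation}

Integrating the equation for $u_i$ over a period, we find
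\begin{equation}\label{period}
u_i(2\pi)=x_i+a_i(w_i-x_i-e_i),
\end{equation}
where
$$w_i=\frac1{a_i}\sum_j\int b_{ij}u_j,\qquad e_i=\frac1{a_i}\sum_j\int b_{ij}v_i .$$
The set $K_j=\{\zeta:\ x_j\pm2\zeta\in\mathcal D\}$ is closed, convex and symmetric, and it contains $v_j(\theta)/\epsilon$ for every $\theta\in[0,2\pi]$. It therefore contains $\int\beta v_j$ for every real function $\beta$ with $\int|\beta|\leq1/\epsilon$. Hence $e_i\in K_i$. Also, $w_i$ is a convex combination of points of the sets $x_j+K_j\subset\mathcal D$, so $w_i\in\mathcal D$.

We claim that
\begin{equation}\label{harnack}
1-\re w_i\leq5y_i .
\end{equation}
In case (B), (\ref{period}) gives $w_i\geq x_i+e_i\geq x_i-y_i/2$, which is enough.

In case (A), drop the index $i$, and put $g=w-x$ and $D=1-|x|^2$. Since $|x\pm2e|\leq1$, we have $|e|^2+|\re(\bar xe)|\leq D/4$. Since $|\mu|\geq1$, (\ref{period}) gives $2\re(\bar x(g-e))+a|g-e|^2\geq0$. Using $a\leq1/4$, we deduce
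$$2\re(\bar xg)\geq2\re(\bar xe)-2a|e|^2-2a|g|^2\geq-\frac D2-\frac{|g|^2}2 .$$
On the other hand, $|w|\leq1$ means that $2\re(\bar xg)+|g|^2\leq D$. These two inequalities give $|g|^2\leq3D$, and then $-\re(\bar xg)\leq D$. Consequently
$$-\re g\leq D+|1-x|\,|g|\leq D+\frac{|g|^2}4+|1-x|^2\leq2\big(D+|1-x|^2\big)=4y,$$
which proves (\ref{harnack}).

By (\ref{extremal}),
$$a_i(1-\re w_i)=\sum_j\int b_{ij}(y_j-\re v_j)\geq\sum_j\Big(a_{ij}y_j-\frac{a_{ij}}\epsilon r_j\Big)\geq\frac12\sum_ja_{ij}y_j .$$
Combining this with (\ref{harnack}), we get
\begin{equation}\label{spread}
\sum_ja_{ij}y_j\leq10a_iy_i\qquad\text{for every }i.
\end{equation}
By (\ref{extremal}) we also have $|\re(u_j-u_i)|\leq\frac32(y_i+y_j)$ on $[0,2\pi]$. The differential equation now gives
$$r_i\leq\frac3{2\epsilon}\sum_ja_{ij}(y_i+y_j)\leq\frac{33a_i}{2\epsilon}\,y_i .$$
Since $33a_i<\epsilon^2$, an index for which equality holds in (\ref{extremal}) must have $y_i=0$. By (\ref{spread}) and connectedness, all the $y_j$ vanish. Thus $u(0)=\one$ and $u$ is constant, which contradicts both (A) and (B). We arrive at:

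\begin{theorem}\label{weak}
Assume that the $C_k$ have constant row sums, that all $\chi_k>0$, and that (\ref{pos}) and (\ref{eps}) hold. If the network is connected and
\begin{equation}\label{threshold}
\sum_{k=1}^m\chi_k\sum_{j\neq i}c^k_{ij}<\frac{\epsilon^2}{33}\qquad\text{for every }i,
\end{equation}
then the synchronized oscillation is stable.
\end{theorem}

Since $m$ is arbitrary, each link may have its own coupling function.

Finally, we show that $\epsilon^2/33$ cannot be replaced by $21\epsilon^2$ when $\epsilon$ is small. Take diffusive couplings with $b_1=\eta+\cos\theta$ and $b_2=\eta+\sin\theta$, where $\eta>0$. As $\eta\to0$, the best constant in (\ref{eps}) is $\epsilon=(\pi/2+o(1))\eta$. Let $n=3$ and
$$c^1_{12}=c^1_{23}=c^2_{13}=c^2_{21}=4\eta,$$
with no other links. The vector $v=(u_1-u_3,u_2-u_3)$ satisfies
$$v'=4\eta\begin{pmatrix}-b_1-b_2&b_1\\b_2&-b_1-b_2\end{pmatrix}v .$$
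By the Peano--Baker series, its propagator over $[0,2\pi]$ is
$$I+8\pi\eta^2\begin{pmatrix}-4&1\\1&0\end{pmatrix}+O(\eta^3).$$
The constant matrix here has the positive eigenvalue $\sqrt5-2$, so the oscillation is unstable for small $\eta$. The largest left-hand side in (\ref{threshold}) is $16\pi\eta^2=(64/\pi+o(1))\epsilon^2$, which is less than $21\epsilon^2$. Both properties persist when we add sufficiently weak links to make the network connected.

\end{document}
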